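# The Sharp Stalling Constant of the Li–Fang–Cao Conjugate Gradient Method under the Strong Wolfe Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Fang and Cao proved the global convergence of a conjugate gradient method for functions with a Lipschitz gradient and a bounded level set. We determine how much of this result remains when only the function is locally Lipschitz. There is an explicit constant $c\in(1/2,1)$, depending on the parameters of the method, with the following property. If the level set is bounded, then every infinite run either has $\liminf\|g_k\|=0$ or converges to a point whose shortest Clarke subgradient is at most $c$ times as long as its longest one. A convex function of two variables, with suitable strong Wolfe steps, attains $c$. The same constant is a threshold for smooth convex problems. The worst-case number of iterations needed for a normalized accuracy $\varepsilon$ is bounded independently of the gradient's Lipschitz constant if $\varepsilon>c$, and grows linearly with it if $\varepsilon<c$. We also give a convex piecewise linear function on which every strong Wolfe line search that uses gradients of active pieces fails from an open set of starting points.

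**Keywords:** conjugate gradient method, strong Wolfe line search, nonsmooth convex function, lower bound, global convergence.

## 1. Introduction

Methods designed for smooth problems are often applied to objectives with kinks or very large curvature, so it is useful to know what they still guarantee there. Consider the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

and the conjugate gradient iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{2}$$

where $g_k$ is the gradient, or a subgradient, of $f$ at $x_k$. Li, Fang and Cao [1] proposed the choice

$$\beta_k=\frac{(\mu-\lambda)\|g_k\|^2}{(1+\mu)\|g_{k-1}\|^2-\mu g_{k-1}^Td_{k-1}},\qquad 0\le\lambda<\mu, \tag{3}$$

together with the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\qquad 0<\delta<\sigma<1. \tag{4}$$

They proved $\liminf\|g_k\|=0$ when $\sigma<1/2$, the level set $\Omega=\{x: f(x)\le f(x_1)\}$ is bounded, and the gradient is Lipschitz near $\Omega$. Formula (3) is a variable fraction of the Fletcher–Reeves parameter [2], and this kind of convergence theory goes back to Al-Baali [3] and to Gilbert and Nocedal [4].

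Descent methods can stall when the gradient is discontinuous. Wolfe [5] gave a convex example for steepest descent with exact line search, and a piecewise linear one appears in [6]. The closest earlier work is by Asl and Overton [7–9]. They studied the gradient method and memoryless BFGS, with Armijo–Wolfe steps, on the sum of an absolute value term and a linear term. Xie [10] gave nonsmooth convex counterexamples for BFGS. These failure results concern particular functions. We ask how far from stationarity the method can stall over the whole Lipschitz class. We know of no earlier sharp answer for a conjugate gradient method.

Let $\theta$ be the smaller root of

$$\sigma(1+\mu)\theta^2-\big(1+2\mu+\sigma(\mu-\lambda)\big)\theta+\mu-\lambda=0. \tag{5}$$

The answer is the constant

$$c=\sqrt{\frac{(1+\sigma)(1-\theta)}{2(1-\sigma\theta)}}. \tag{6}$$

For the parameters tested in [1], $c\approx0.689$.

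In Section 2 we find a short convex combination of the gradients produced by the method. In Section 3 we deduce upper bounds for locally Lipschitz functions with a bounded level set and for convex functions. In Section 4 we show that $c$ cannot be lowered, prove the threshold for smooth convex problems, and give an example that does not depend on the choice of Wolfe steps. Section 5 lists values of the constants. All results hold for every $0\le\lambda<\mu$ and $0<\delta<\sigma<1$.

## 2. Algorithm

Let $f$ be locally Lipschitz and let $\partial f$ be its Clarke subdifferential [11]. This map has nonempty compact convex values and is locally bounded and upper semicontinuous. It is the usual subdifferential if $f$ is convex, and it is $\{\nabla f\}$ if $f\in C^1$.

**Algorithm 1:**

Step 1. Choose $x_1\in R^n$ and $g_1\in\partial f(x_1)$, and put $k=1$.

Step 2. Stop if $g_k=0$. Otherwise form $d_k$ from (2) and (3).

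Step 3. Find $\alpha_k\ge0$ and $g_{k+1}\in\partial f(x_{k+1})$, where $x_{k+1}=x_k+\alpha_kd_k$, such that (4) holds.

Step 4. Increase $k$ by one and return to Step 2.

A *run* is any sequence obtained in this way. For $f\in C^1$ this is the algorithm of [1] with zero stopping tolerance. If $f$ is convex and bounded below, Step 3 can always be carried out. Indeed, $g_k^Td_k<0$ by Lemma 1 below, and a minimizer of $f(x_k+\alpha d_k)-\sigma\alpha g_k^Td_k$ over $\alpha$ is admissible with a suitable subgradient.

Put

$$u_k=-\frac{d_k}{\|g_k\|^2},\qquad r_k=g_k^Tu_k,\qquad a_k=\alpha_k\|g_k\|^2,\qquad t(r)=\frac{\mu-\lambda}{1+\mu+\mu r},\qquad t_k=t(r_k).$$

Then (2) and (3) become

$$x_{k+1}=x_k-a_ku_k,\qquad u_1=\frac{g_1}{\|g_1\|^2},\qquad u_{k+1}=\frac{g_{k+1}}{\|g_{k+1}\|^2}+t_ku_k, \tag{7}$$

and (4) becomes

$$f(x_k)-f(x_{k+1})\ge\delta a_kr_k,\qquad |g_{k+1}^Tu_k|\le\sigma r_k. \tag{8}$$

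On $[0,\infty)$ the function $rt(r)$ is increasing and concave, with values in $[0,1)$. Hence $r=1+\sigma rt(r)$ has a unique positive solution $\bar r$, and $1<\bar r<2$. The number $t(\bar r)$ lies in $(0,1/2)$ and solves (5), whose roots have sum greater than one. Therefore

$$\theta=t(\bar r)\in(0,\tfrac12),\qquad \bar r=\frac1{1-\sigma\theta},\qquad \tfrac12<c<1.$$

We write $b=(1+\sigma)/2$ throughout.

**Lemma 1** In every run, as long as $g_k\neq0$,

$$1-\sigma<r_k\le\bar r,\qquad \theta\le t_k\le b. \tag{9}$$

If $\|g_i\|\ge\gamma>0$ for all $i\le k$, then

$$\|u_k\|\le\frac{2}{(1-\sigma)\gamma},\qquad \|x_{k+1}-x_k\|\le\frac{2\big(f(x_k)-f(x_{k+1})\big)}{\delta(1-\sigma)^2\gamma}. \tag{10}$$

**Proof** We have $r_1=1$, and (7) and (8) give $|r_{k+1}-1|\le\sigma r_kt(r_k)$. The bounds on $r_k$ follow by induction. Since $t$ is decreasing, $\theta\le t_k<1/(2-\sigma)\le b$. By (7), $\|u_k\|\le\gamma^{-1}\sum_{j\ge0}b^j$, which is the first bound in (10). The second follows from it and the first inequality in (8). ∎

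A Fletcher–Reeves direction is a multiple of an average of past gradients. This observation underlies the conjugate subgradient methods of Wolfe [5] and Lemaréchal [12]. To obtain the sharp constant, we mix that average with the next gradient in a particular proportion.

**Theorem 1** Suppose that $g_1,\dots,g_{k+1}$ are nonzero. There is a convex combination $\hat g_k=\sum_{i=1}^{k+1}\omega_ig_i$ such that

$$\omega_{k-j}\le b^j\frac{\|g_k\|^2}{\|g_{k-j}\|^2},\qquad 0\le j<k, \tag{11}$$

and, for every $T\in\{1,\dots,k\}$,

$$\|\hat g_k\|\le c\,(1+3\theta^T)\max_{k-T<i\le k+1}\|g_i\|. \tag{12}$$

**Proof** Put $y_i=\|g_i\|^{-2}$, $w_0=1$ and $w_j=t_{k-1}\cdots t_{k-j}$. Then $\theta^j\le w_j\le b^j$ and $u_k=\sum_{j<k}w_jy_{k-j}g_{k-j}$. Define

$$z=(1+\theta)u_k+y_{k+1}g_{k+1},\qquad W=(1+\theta)\sum_{j<k}w_jy_{k-j}+y_{k+1},\qquad \hat g_k=\frac zW.$$

This is a convex combination, and (11) holds because $W\ge(1+\theta)y_k$. By homogeneity we may assume that the maximum in (12) is one. Then $y_i\ge1$ for $k-T<i\le k+1$, and $W\ge2$.

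As in the analysis of the Fletcher–Reeves method in [13], squaring $t_iu_i=u_{i+1}-y_{i+1}g_{i+1}$ gives

$$\|u_{i+1}\|^2=t_i^2\|u_i\|^2+(2r_{i+1}-1)y_{i+1}.$$

Also $\|u_1\|^2=(2r_1-1)y_1$ and $2r_i-1\le2\bar r-1=(1+\sigma\theta)\bar r$. Using $g_{k+1}^Tu_k\le\sigma\bar r$, we get

$$\|z\|^2\le(1+\theta)^2(1+\sigma\theta)\bar r\sum_{j<k}w_j^2y_{k-j}+\big(1+2(1+\theta)\sigma\bar r\big)y_{k+1}.$$

Let $S=2/(1-\theta)$, so that $c^2S=(1+\sigma)\bar r$. Subtracting $2c^2SW$ and using $\bar r(1-\sigma\theta)=1$ yields

$$\|z\|^2-2c^2SW\le\sum_{j<k}Q(w_j)y_{k-j}-y_{k+1}, \tag{13}$$

where

$$Q(w)=(1+\theta)\bar r\,w(Aw-B),\qquad A=(1+\theta)(1+\sigma\theta),\qquad B=2(1+\sigma).$$

Since $A\le B$, we have $Q\le0$ on $[0,1]$. For $j\ge1$,

$$A(w_j+\theta^j)\le\tfrac32\left(1+\tfrac\sigma2\right)^2\le B,$$

and therefore

$$Q(w_j)-Q(\theta^j)=(1+\theta)\bar r\,(w_j-\theta^j)\big(A(w_j+\theta^j)-B\big)\le0.$$

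For $j=0$ this difference is zero. Thus the right side of (13) is at most $\sum_{j<T}Q(\theta^j)-1$. Summing geometric series gives

$$\sum_{j\ge0}Q(\theta^j)=-\frac{(1+\theta)\bar r(1+2\sigma-\sigma\theta)}{1-\theta}=1-c^2S^2$$

and

$$-\sum_{j\ge T}Q(\theta^j)\le\frac{(1+\theta)\bar rB\theta^T}{1-\theta}=(1+\theta)c^2S^2\theta^T.$$

Since $2SW-S^2\le W^2$ and $S<4\le2W$, it follows that

$$\|z\|^2\le c^2(2SW-S^2)+(1+\theta)c^2S^2\theta^T\le c^2W^2(1+6\theta^T).$$

This implies (12). ∎

## 3. Global Convergence

We weaken the hypotheses of [1] as follows.

**Assumption A** The function $f$ is locally Lipschitz and the level set $\Omega$ is bounded.

Define

$$m(x)=\min_{g\in\partial f(x)}\|g\|,\qquad M(x)=\max_{g\in\partial f(x)}\|g\|.$$

**Theorem 2** Under Assumption A, every infinite run either satisfies $\liminf\|g_k\|=0$ or converges to a point $\bar x$ with

$$m(\bar x)\le c\,\limsup_{k\to\infty}\|g_k\|\le c\,M(\bar x). \tag{14}$$

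**Proof** If $\liminf\|g_k\|>0$, then $\|g_k\|\ge\gamma>0$ for all $k$. The values $f(x_k)$ are nonincreasing and bounded below. By (10), $\sum\|x_{k+1}-x_k\|<\infty$, so $x_k$ converges to some $\bar x$.

The vectors $g_k$ are bounded, and their distance from $\partial f(\bar x)$ tends to zero. This gives the second inequality in (14). By (11), the weights $\omega_{k-j}$ are $O(b^j)$ uniformly in $k$. Since $\partial f(\bar x)$ is convex, the distance of $\hat g_k$ from it also tends to zero. Now (12) gives

$$m(\bar x)\le c(1+3\theta^T)\limsup\|g_k\|$$

for every $T$. Let $T\to\infty$. ∎

Thus every infinite run has a stationary cluster point, provided that $m(x)>cM(x)$ at all nonstationary points of $\Omega$. If $f\in C^1$, then $m=M$ and $c<1$ force $\liminf\|g_k\|=0$. So the conclusion of [1] needs neither a Lipschitz gradient nor $\sigma<1/2$.

For convex functions, any excess over the level $c$ decays geometrically.

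**Theorem 3** Let $f$ be convex with a minimizer $x^*$. Suppose that a run satisfies $\|g_k\|\le G$ and $\|x_k-x^*\|\le D$ for all $k$. Then

$$f(x_k)-f(x^*)\le(c+7\rho^{k-1})\,GD,\qquad \rho=1-\frac{\delta(1-\sigma)^4}{66}. \tag{15}$$

**Proof** The algorithm is invariant under rescaling of $x$ and $f$, so let $G=D=1$. Put $E_i=f(x_i)-f(x^*)-c$ for $i\ge1$ and $E_i=1$ for $i\le0$. This sequence is nonincreasing.

Suppose that $E_{k+1}>0$. For $1\le i\le k+1$, convexity gives

$$\|g_i\|\ge g_i^T(x_i-x^*)\ge c+E_{k+1}>\tfrac12.$$

By (10), $\|x_i-x_{k+1}\|\le C(E_i-E_{k+1})$ with $C=4/(\delta(1-\sigma)^2)$. Hence

$$g_i^T(x_{k+1}-x^*)\ge c+E_{k+1}-C(E_i-E_{k+1}).$$

Average these inequalities with the weights of Theorem 1, which satisfy $\omega_{k-j}\le4b^j$. By (12) with $T=k$,

$$E_{k+1}\le3\theta^k+4C\sum_{j\ge0}b^j(E_{k-j}-E_{k+1})=3\theta^k+C'(V_k-E_{k+1}),$$

where

$$V_k=(1-b)\sum_{j\ge0}b^jE_{k-j},\qquad C'=\frac{32}{\delta(1-\sigma)^3}.$$

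It follows that

$$V_{k+1}=bV_k+(1-b)E_{k+1}\le\Big(1-\frac{1-b}{1+C'}\Big)V_k+3\theta^k\le\rho V_k+3\theta^k.$$

We have $V_1\le1$ and $\theta/\rho\le2/3$. Therefore $E_k\le V_k\le7\rho^{k-1}$ as long as $E_k>0$. If $E_k\le0$, then (15) is immediate. ∎

## 4. Lower Bounds

We first construct the gradients of a worst run, and then a convex function that has them. Let

$$g^\pm=\big(c,\pm\sqrt{1-c^2}\big),$$

and let $J$ be the reflection of $R^2$ in the first axis.

**Lemma 2** There are unit vectors $g_k\in R^2$, with first coordinates greater than $c$, such that the vectors $u_k$ defined by (7) satisfy

$$g_{k+1}^Tu_k=\sigma r_k,\qquad \zeta_k:=\sup_{j>k}g_j^Tu_k<r_k,\qquad \|u_k\|\le3. \tag{16}$$

Moreover $1\le r_k<\bar r$, $r_k\to\bar r$, $J^{k-1}g_k\to g^+$, and $J^{k-1}u_k$ converges.

**Proof** (1) Define numbers $r_k$ and $\xi_k$ by $r_1=1$, $\xi_1=0$ and

$$r_{k+1}=1+\sigma t_kr_k,\qquad \xi_{k+1}=\frac{t_kr_k}{r_{k+1}}\sqrt{\xi_k^2+1-\sigma^2}.$$

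The sequence $r_k$ increases to $\bar r$. Hence $t_kr_k/r_{k+1}=(1-1/r_{k+1})/\sigma$ increases to $\theta$. By induction $\xi_k$ is strictly increasing and bounded, and its limit satisfies

$$\xi^2=\frac{\theta^2(1-\sigma^2)}{1-\theta^2}<\frac13.$$

Put

$$\chi_k=\arctan\xi_k,\qquad \chi_k'=\arccos(\sigma\cos\chi_k)>\chi_k,\qquad \psi_k=\chi_k+\chi_k'.$$

Then $\psi_k$ increases strictly to an angle $\psi<\pi$ with

$$\cos\psi=\frac{\sigma-\xi\sqrt{\xi^2+1-\sigma^2}}{1+\xi^2}=\frac{\sigma-\theta}{1-\sigma\theta}.$$

Thus $\cos(\psi/2)=c$.

(2) Define $\varphi_{k+1}=\psi_k-\varphi_k$. The differences $\varphi_{k+2}-\varphi_k=\psi_{k+1}-\psi_k$ are positive and summable. Choose $\varphi_1$ so that the odd terms increase to $\psi/2$. The even terms then do the same. Since $\varphi_k+\varphi_{k+1}>0$, we have $|\varphi_k|<\psi/2$. Let

$$g_k=\big(\cos\varphi_k,\,(-1)^{k-1}\sin\varphi_k\big).$$

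The vector $g_{k+1}$ is obtained by rotating $g_k$ through the angle $(-1)^k\psi_k$.

We claim that $u_k$ has length $r_k/\cos\chi_k$ and that the angle from $g_k$ to $u_k$ is $(-1)^k\chi_k$. This is true for $k=1$. If it is true for $k$, then the angle from $g_{k+1}$ to $u_k$ is $(-1)^{k+1}\chi_k'$. In the positively oriented orthonormal frame whose first vector is $g_{k+1}$, we therefore have

$$u_k=r_k\Big(\sigma,\ (-1)^{k+1}\sqrt{\xi_k^2+1-\sigma^2}\Big),\qquad u_{k+1}=r_{k+1}\big(1,\ (-1)^{k+1}\xi_{k+1}\big).$$

This proves the claim, the identity $r_k=g_k^Tu_k$, and every assertion except $\zeta_k<r_k$.

(3) Let $j>k$. The angle between $g_j$ and $u_k$ is $\chi_k+\varphi_j-\varphi_k$ if $j-k$ is even, and $\chi_k'+\varphi_j-\varphi_{k+1}$ if $j-k$ is odd. In each case the difference of the $\varphi$'s is at most $\psi-\psi_k$, so the angle is less than $\pi$. It is at least

$$\min\{\chi_k+\varphi_{k+2}-\varphi_k,\ \chi_k'\}>\chi_k.$$

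Hence $\zeta_k<r_k$. ∎

**Lemma 3** Let $0<\eta<c$, and let $K$ be a positive integer or $\infty$. There are a convex 1-Lipschitz function $f$ on $R^2$ and numbers $a_k>0$ with the following properties. Here $x_k=\sum_{l=k}^Ka_lu_l$, and $x_{K+1}=0$ if $K$ is finite.

(a) For each integer $k\le K$, we have $\|x_k\|\le\eta/4$, the function $f$ is affine near $x_k$ with gradient $g_k$, and $f(x_k)-f(x_{k+1})>\sigma a_kr_k$.

(b) We have $f(0)=0$ and $\partial f(0)=[g^-,g^+]$. If $K$ is finite, then $f(x)=\max\{x^Tg^+,x^Tg^-\}$ near $0$.

(c) With $x^*=(-1,0)$, we have $f(x^*)=-c$ and $f(x)\ge(c-\eta)\|x-x^*\|-c$ for all $x$.

**Proof** Put $\nu_k=(r_k+\zeta_k)/2$ and $e_k=(r_k-\zeta_k)/2>0$. Then $\sigma r_k<\nu_k<2$. Choose the $a_k$ to decrease so fast that

$$10\sum_{l>k}a_l\le e_ka_k,$$

and scale them so that all $\|x_k\|\le\eta/4$. Define

$$h_k=\sum_{l=k}^Ka_l\nu_l,\qquad \ell_k(x)=h_k+g_k^T(x-x_k),\qquad \ell^\pm(x)=x^Tg^\pm.$$

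For $i<j\le K$,

$$\ell_i(x_j)-h_j=\sum_{l=i}^{j-1}a_l(\nu_l-g_i^Tu_l),\qquad \ell_j(x_i)-h_i=\sum_{l=i}^{j-1}a_l(g_j^Tu_l-\nu_l).$$

In each sum the first term is at most $-e_ia_i$, and each later term is at most $5a_l$. So both sums are at most $-e_ia_i/2$. Since $g^\pm$ are limit points of the $g_j$, the same computation with the sums extended to $K$ gives

$$\ell_i(0)\le-e_ia_i/2,\qquad \ell^\pm(x_i)-h_i\le-e_ia_i/2.$$

Let $F$ be the supremum of $\ell^+$, $\ell^-$ and all the $\ell_k$. These functions are 1-Lipschitz, and at $x_i$ the function $\ell_i$ exceeds all the others by a uniform margin. Hence $F=\ell_i$ near $x_i$.

The family of affine functions is compact, because for $K=\infty$ its only limit points are $\ell^\pm$. Only $\ell^\pm$ are active at $0$. The formula for the subdifferential of a compact supremum [6] gives $\partial F(0)=[g^-,g^+]$. Also $F(x^*)=-c$, because $\ell_k(0)<0$ and the first coordinate of $g_k$ exceeds $c$.

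Finally, put

$$f(x)=\max\{F(x),\ (c-\eta)\|x-x^*\|-c\}.$$

The first entry is at least $-\|x\|$ and the second is at most $\|x\|-\eta$. So $f=F$ for $\|x\|<\eta/2$, and (a)–(c) follow. ∎

**Theorem 4** Let $0<\varepsilon<c$. There are a convex 1-Lipschitz function $f$ on $R^2$, with bounded level sets and a unique minimizer $x^*$, and an infinite run with positive steps, such that $f$ is affine near every iterate and

$$x_k\to0,\qquad m(0)=c,\qquad M(0)=1,\qquad \lim_{k\to\infty} f(x_k)-f(x^*)>\varepsilon\max_{x\in\Omega}\|x-x^*\|.$$

Hence $c$ cannot be lowered in Theorem 2 or in Theorem 3.

**Proof** Take $K=\infty$ in Lemma 3. By (16) and (a), the points $x_k$ satisfy (7) and (8). Property (b) gives $m(0)=c$ and $M(0)=1$. By (c), the limiting error is $c$, and $\Omega$ lies within distance $(c+\eta)/(c-\eta)$ of $x^*$. Take $\eta$ small. ∎

We now return to functions that satisfy the smoothness hypotheses of [1]. Consider convex functions with $\|\nabla f\|\le G$ and an $L$-Lipschitz gradient, for which $\Omega$ lies within distance $D$ of a minimizer $x^*$. Let $N(\varepsilon,\Lambda)$ be the supremum of the number of indices $k$ with

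$$f(x_k)-f(x^*)>\varepsilon GD.$$

The supremum is over all dimensions, all such problems with $LD/G\le\Lambda$, and all runs.

**Theorem 5** (1) If $c<\varepsilon<1$, then for all $\Lambda$,

$$N(\varepsilon,\Lambda)\le1+\frac{66}{\delta(1-\sigma)^4}\log\frac7{\varepsilon-c}.$$

(2) If $0<\varepsilon<c$, there are $C_1,C_2>0$, independent of $\Lambda$, such that $C_1\Lambda\le N(\varepsilon,\Lambda)\le C_2\Lambda$ for all large $\Lambda$. The lower bound holds already for $C^\infty$ functions on $R^2$.

**Proof** Part (1) follows from Theorem 3.

For the upper bound in (2), suppose that the error at $x_k$ exceeds $\varepsilon GD$. Then $\|g_i\|>\varepsilon G$ for $i\le k$. By (8),

$$(1-\sigma)r_k\le(g_k-g_{k+1})^Tu_k\le La_k\|u_k\|^2.$$

With (8)–(10), this shows that step $k$ lowers $f$ by at least $\delta(1-\sigma)^5\varepsilon^2G^2/(4L)$. The initial error is at most $GD$, so the upper bound follows.

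For the lower bound, use the continuity of (6) to choose $\sigma'\in(\delta,\sigma)$ whose constant $c'$ exceeds $\varepsilon$. Apply Lemmas 2 and 3 with $\sigma'$ in place of $\sigma$. In the rest of this proof, $\theta$, $\bar r$ and $g^\pm$ refer to $\sigma'$.

*Making the gradients periodic.* Let $\bar v=\lim J^{k-1}u_k$. Passing to the limit in (7) and (16) shows that $\bar v$ is a fixed point of

$$\Psi(v)=g^++t(v^Tg^+)Jv,$$

and that $\bar v^Tg^+=\bar r$ and $\bar v^Tg^-=\sigma'\bar r$. We have $\|\bar v\|\le1/(1-\theta)<2$ and $|t'(\bar r)|<\theta/(1+\bar r)$. Hence

$$\|\Psi'(\bar v)\|\le\theta+|t'(\bar r)|\,\|\bar v\|<2\theta<1.$$

So there is a closed disc $\mathcal B$ centred at $\bar v$ such that $\Psi(\mathcal B)\subset\mathcal B$ and

$$0<\delta\,v^Tg^+<v^Tg^-<\sigma\,v^Tg^+,\qquad v\in\mathcal B. \tag{17}$$

In particular, the second coordinate has a positive lower bound on $\mathcal B$.

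Keep $g_1,\dots,g_K$, replace $g_k$ by $J^{k-1}g^+$ for $k>K$, and define the later $u_k$ by (7). Fix $K$ so large that $|g_{K+1}^Tu_K|<\sigma r_K$ and $J^Ku_{K+1}\in\mathcal B$. For $k>K$ we have $J^ku_{k+1}=\Psi(J^{k-1}u_k)$, so $J^{k-1}u_k\in\mathcal B$. Thus the second condition in (8) holds for every $k$.

*Smoothing.* Choose $\eta$ so small that $c'-2\eta>\varepsilon D$, where $D=(c'+2\eta)/(c'-\eta)$. Let $f$ be given by Lemma 3 for this $K$ and $\eta$. Let $f_\tau$ be its convolution with a fixed smooth radial probability density, scaled to have support of radius $\tau$. Then $f_\tau$ is convex, $C^\infty$ and 1-Lipschitz, and $f\le f_\tau\le f+\tau$. Its gradient is $(C_0/\tau)$-Lipschitz for an absolute constant $C_0$. It agrees with $f$ wherever $f$ is affine on the surrounding disc of radius $\tau$.

*The run.* Translate $x_1,\dots,x_{K+1}$ by $(0,(-1)^K2\tau)$. For small $\tau$, the gradients of $f_\tau$ at these points are $g_1,\dots,g_{K+1}$. The first condition in (8) holds for $k\le K$, because it held strictly before the translation.

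For $k>K$, choose $a_k>0$ so that $x_{k+1}$ has second coordinate $(-1)^k2\tau$. Each of these steps has length $O(\tau)$. Fix a small closed disc about $0$, of radius at most $\eta$, in the interior of the neighborhood in Lemma 3(b). The number of iterates before the first exit from this disc is at least a positive constant times $1/\tau$. At these iterates $\nabla f_\tau(x_k)=J^{k-1}g^+=g_k$. Convexity and (17) give

$$f_\tau(x_k)-f_\tau(x_{k+1})\ge a_kg_{k+1}^Tu_k>\delta a_kr_k.$$

So these points form the beginning of a run.

For small $\tau$, Lemma 3(c) shows that the initial level set lies within distance $D$ of a minimizer of $f_\tau$. It also shows that the error at each of these iterates is at least $c'-2\eta>\varepsilon D$. Taking $\tau=C_0D/\Lambda$ completes the proof. ∎

Theorems 4 and 5 use particular Wolfe steps. The last example has a smaller constant, but it allows every choice of steps. Put

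$$\theta_0=t(1)=\frac{\mu-\lambda}{1+2\mu},\qquad c_1=(1-\sigma)\sqrt{\frac{1-\theta_0}{2(1+2\sigma\theta_0+\sigma^2)}}. \tag{18}$$

**Theorem 6** There are a maximum $f$ of seven affine functions on $R^2$, with bounded level sets, and a nonempty open set $U$, with the following property. Suppose that $x_1\in U$ and that each $g_k$ is the gradient of a piece active at $x_k$. Then at every iteration some step satisfying (4) ends at a point of differentiability. Whichever admissible steps are taken, the run converges to the non-optimal point $0$, where $m(0)=c_1M(0)$.

**Proof** Take unit vectors $p,q$ with $p^Tq=-\theta_0$, and use the coordinates $X=p^Tx$ and $Y=q^Tx$. The dual basis is

$$p^*=\frac{p+\theta_0q}{1-\theta_0^2},\qquad q^*=\frac{q+\theta_0p}{1-\theta_0^2},$$

and it satisfies

$$q+\theta_0p^*=q^*,\qquad p+\theta_0q^*=p^*. \tag{19}$$

Let $\kappa=(1-\sigma)/(1+\sigma)$. Choose $s>1$ so close to one that $s(1-\sigma)\le1$ and $\kappa_0:=(s-1)/(s\sigma)<\kappa$. Define

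$$f=\max\big\{X,\ Y,\ b(X+Y),\ s(X-\sigma Y),\ s(Y-\sigma X),\ -b(X+Y)-1,\ X+\theta_0(Y-1)\big\}.$$

The first, second and sixth pieces make the level sets bounded. Also $f(0)=0$, while $f<0$ at $X=Y=-1/4$.

Comparison with the third and fifth pieces shows that the piece $Y$ can be active only if

$$\kappa_0Y\le X\le\kappa Y. \tag{20}$$

If both inequalities are strict, then $Y$ is strictly the largest of the first six pieces. The same statements hold with $X$ and $Y$ exchanged. When $X<1$, the seventh piece is less than $\max\{X,Y\}$ and so is inactive.

Let $U=\{1<Y<1/\kappa,\ \kappa_0X<Y<\kappa X\}$. On $U$ only the seventh piece is active. Hence $g_1=p+\theta_0q$, $u_1=p^*$ and $r_1=1$. The first step therefore decreases $X$ and keeps $Y$ fixed. The inner products of $p^*$ with the seven gradients are

$$1,\quad0,\quad b,\quad s,\quad-s\sigma,\quad-b,\quad1.$$

Only the second has absolute value at most $\sigma$. So (8) forces $g_2=q$. The point $x_2$ then satisfies (20), and in particular has $0<X<1$.

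Such a step exists. Until $X$ reaches $\kappa Y$, the piece $Y$ is inactive, and immediately afterwards it is the only active piece. By convexity and the list above, $f$ decreases up to that point at a rate of at least $b>\delta$. Hence (8) holds for all $X$ slightly below $\kappa Y$.

By (7) and (19), $u_2=q^*$ and $r_2=1$. From now on $X<1$, so the seventh piece plays no part. The same argument applies repeatedly, with $X$ and $Y$ exchanged at each step. Every step replaces the larger coordinate by a positive number that is at most $\kappa$ times the smaller one. Thus $x_k\to0$.

Exactly the first five pieces are active at $0$. The components of their gradients along $(p+q)/\|p+q\|$ are $\sqrt{(1-\theta_0)/2}$ times

$$1,\quad 1,\quad 2b,\quad s(1-\sigma),\quad s(1-\sigma).$$

The average of the fourth and fifth gradients is parallel to $p+q$. So $m(0)=s(1-\sigma)\sqrt{(1-\theta_0)/2}$. These two gradients have length $s\sqrt{1+2\sigma\theta_0+\sigma^2}$. They are the longest, because $\|b(p+q)\|\le(1+\sigma)/\sqrt2\le\sqrt{1+\sigma^2}$. This gives $m(0)=c_1M(0)$. ∎

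## 5. Numerical Values

Table 1 evaluates (5), (6) and (18). The second row uses the parameters of the experiments in [1].

Table 1. Values of the Constants

| $\lambda$ | $\mu$ | $\sigma$ | $\theta$ | $c$ (sharp, worst Wolfe steps) | $c_1$ (Theorem 6) |
|---|---|---|---|---|---|
| 0.2 | 0.5 | 0.01 | 0.150 | 0.656 | 0.644 |
| 0.2 | 0.5 | 0.1 | 0.149 | 0.689 | 0.575 |
| 0.2 | 0.5 | 0.4 | 0.148 | 0.796 | 0.346 |
| 0 | 10 | 0.1 | 0.465 | 0.555 | 0.438 |

No choice of $\lambda$, $\mu$ and $\sigma$ brings $c$ down to $1/2$. As $\sigma\to0$, both $c$ and $c_1$ tend to $\sqrt{(1-\theta_0)/2}$. Hence, for accurate searches that use gradients of active pieces, the choice among admissible steps has almost no effect on the guarantee (14). We have not determined the optimal constant for the best choice of steps at a fixed $\sigma$, or the order of $N(\varepsilon,\Lambda)$ at $\varepsilon=c$.
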